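\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ve}{\varepsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzero}{\boldsymbol{0}}
\numberwithin{equation}{section}

\begin{document}

\title{The memory cost of short segment detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A segment of length $L$ and height $\delta$ in a noisy sequence of length $n$ can be found once $\delta^2L$ exceeds a multiple of $\lambda=\log(n/L)$. We ask what replaces this rule for an algorithm that reads the sequence once, knows its current position, and has $W$ memory states. Let $\delta\le1$, and let the noise be IID from a class of symmetric laws that includes the Gaussian and $t$ laws. We prove that flagging up to $K$ such segments, each with delay at most $L$, requires
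\[
\delta^2L\,\min\Big\{1,\frac{\delta W}{\log(K\lambda)}\Big\}\ge c\lambda .
\]
An algorithm based on signs succeeds under the same condition with a larger constant, provided that $W\ge C_\eta\delta^{-\eta}\log(K\lambda)$ for a fixed $\eta>0$. Hence limited memory makes long, low segments intrinsically harder than short, high ones of the same strength. For Gaussian noise, $\lambda\to\infty$ and $\log K=o(\lambda)$, detection at a fixed factor above the classical boundary takes $\frac12\log_2(L/\lambda)+\log_2\log(K\lambda)+O(1)$ bits. We also bound the extra memory needed when the lengths, heights and number of segments are unknown. The proofs rest on a trade-off between sample size, memory and both error probabilities in testing two simple hypotheses.
\end{abstract}

\section{Introduction}

Copy number variants appear in genomic data as short stretches on which the measurements depart from a baseline. The sequences are long and numerous, so there is a strong preference for methods that pass over the data quickly and store little. The 4S algorithm of \cite{hao} is an extreme case. It marks the observations that exceed a threshold, joins marks that are close together, and discards the shortest clusters. Once the threshold is fixed, two small counters suffice to run it.

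\citet[Section 2.4]{hao} point out a difficulty with such methods. The strength of a segment with length $L$ and standardized height $\delta$ is customarily taken to be $\delta^2L$. Yet a fast algorithm tends not to find a short, high segment (their type A) and a long, low segment (their type B) of the same strength equally well. They treat this as a matter of tuning. It is natural to ask whether scalability itself forces a difference between the two types, and how large the difference must be.

Without computational constraints the problem is well understood. For standard Gaussian noise and $L=o(n)$, the detection boundary is $\delta^2L=2\log(n/L)$; see \cite{adh}, \cite{jeng} and \cite{chan}. Robust and distribution-free procedures were studied by \cite{cai} and \cite{actw}, and false discovery control recently by \cite{davis}. Running time cannot separate the two types by more than a constant factor, because the sums over all dyadic intervals take only $O(n)$ operations. Online methods with small storage include those of \cite{page}, \cite{chen} and \cite{romano}. Their storage is counted in real numbers, which places no limit on the information retained.

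Testing with finitely many memory states goes back to \cite{cover} and \cite{hellman}; see \cite{berg} for a survey. The work closest to ours concerns the \emph{coin problem}, in which the sign of a bias $\delta$ is to be found from $T$ tosses with constant error probability \citep{brody,steinberger,bgw}. \cite{bgz} located a transition at $\delta=T^{-1/3}$. For $\delta=T^{-u}$, logarithmically many states suffice if $u<1/3$, and polynomially many are needed if $u>1/3$. The exponent 3 in our results is therefore due to them. So are the ideas of amplifying a bias recursively without storing a stack, and of following the success probabilities through the program. Results at constant error do not settle segment detection, where a window must have false alarm probability of order $L/n$ and miss probability of order $1/K$.

In this paper we show that memory is the resource that separates the two types. We assume $\delta\le1$ and IID noise satisfying Condition (A) below. There are four results. First, a test with $W$ states and error probabilities $\alpha\le\beta\le1/3$ needs a sample size of order at least
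\[
\frac{\log(1/\alpha)}{\delta^2}+\frac{\log(1/\alpha)\,\{\log(1/\beta)+\log\log(1/\alpha)\}}{\delta^3W}.
\]
This order is attained when $W$ is at least a multiple of the term in braces times a fixed positive power of $1/\delta$. A product of two logarithms also occurs in the size bound of \cite{moore} for relay networks. To our knowledge, the joint dependence on $\delta$, $W$, $\alpha$ and $\beta$ is new. Second, in the corresponding range of $W$ we obtain the boundary for one-pass segment detection up to constants. Third, for Gaussian noise and $\log K=o(\log(n/L))$, we find up to an additive constant the number of bits needed at any fixed factor above the classical boundary. Last, we give one detector for all heights and all lengths up to $L_{\max}$. With $\log n$ in place of $\log(n/L)$, it needs only $\eta\log_2L_{\max}+O(\log\log n)$ extra bits, for any fixed $\eta>0$.

\section{Method}

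\subsection{Notations and the main idea}

We observe
\begin{equation}\label{model}
X_j=\mu_j+\ve_j,\qquad j=1,\dots,n.
\end{equation}
The vector $\bmu$ equals $\nu_k\ne0$ on the \emph{signal segment} $I_k=[\ell_k,r_k]$ and vanishes outside these disjoint segments. The following condition is in force throughout.

\medskip
\noindent\textbf{Condition (A).} The $\ve_j$ are IID with a continuous, positive density $f$ that is symmetric about 0. For some $B<\infty$,
\[
E\big|\log\{f(\ve_1-\delta)/f(\ve_1)\}\big|^3\le B\delta^3\qquad\text{for all }0<\delta\le1 .
\]

The Gaussian density satisfies (A). So does every symmetric density with a Lipschitz logarithm, such as the Laplace, logistic and $t$ densities. The letters $c$ and $C$ denote positive constants that depend only on $f$ and may change from line to line. Further dependence is shown by a subscript.

A \emph{$W$-state detector} starts from a fixed state $M_0$ and updates it by
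\[
M_j=\phi_j(M_{j-1},X_j,\omega)\in\{1,\dots,W\}.
\]
Whether it raises an \emph{alarm} at position $j$ is also a function of $(j,M_{j-1},X_j,\omega)$. Here $\omega$ is a random seed independent of the data, and all functions are arbitrary measurable ones. Thus the position, the seed and all computation are free. Only the $\log_2W$ bits that describe past observations are counted. A \emph{$W$-state test} is defined in the same way, but returns one decision in $\{0,1\}$ as a function of its last state and $\omega$. For example, 4S with a preset threshold, gap parameter $d$ and length parameter $h$ can flag its segments with $O((d+1)(h+1))$ states.

Let $0<\delta\le1$, $n\ge100L$ and $1\le K\le n/L$, and put
\[
\lambda=\log(n/L),\qquad \kappa=\log(K\lambda).
\]
A detector \emph{succeeds} if it raises an alarm in every interval $[\ell_k,r_k+L]$ and none outside their union. It is \emph{reliable} if it succeeds with probability at least $0.95$ whenever there are at most $K$ signal segments, each with $|I_k|\ge L$ and $|\nu_k|\ge\delta$. This includes the case $\bmu=\bzero$.

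If the segments have length $L$ and gaps of at least $4L$, success yields identification in the sense of \cite{hao}. One replaces an alarm at $j$ by the interval $[j-L,j]$ and applies their completion step with $d=L$.

The main idea is as follows. Adding up the signs of the observations with a counter of range $1/\delta$ reveals a shift of size $\delta$ after about $\delta^{-2}$ steps. Suppose that only a counter of range $a\ll1/\delta$ is available. It can drive a second counter of range $b=1/(a\delta)$, but storing both takes $ab$ states. Only $a+b$ states are needed if each value of the second counter has its own time slot, since the position then tells us that value while the first counter runs. The price is that a fraction $1/b=a\delta$ of the data is used. A further factor $\kappa$ in memory goes into making the errors rare, which leaves $a\approx W/\kappa$. This suggests the \emph{effective strength}
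\begin{equation}\label{strength}
S_W=\delta^2L\,\min\{1,\delta W/\kappa\}.
\end{equation}
Our main task is to prove that no detector does better.

\subsection{Algorithm}

The algorithm uses only the signs of the $X_j$. It has integer parameters $a\ge1$, $b\ge2$, $J\ge0$, $m\ge2$ and $r\ge1$. A \emph{trial} is a routine that reads a fixed number of consecutive positions and returns a value in $\{-1,0,1\}$.

Step 1: counting. A trial of level 0 reads $8a^2$ signs and adds them until the sum reaches $\pm a$. It returns the sign of the barrier that was reached, or 0 if neither was.

Step 2: amplification. A trial of level $i+1$ simulates $10b^2$ moves of a walk that starts at 0 and is absorbed at $\pm b$. It returns the sign of the barrier that was reached, or 0 if neither was. Each move is given $2b-1$ consecutive slots, labeled $-b+1,\dots,b-1$, each as long as a trial of level $i$. A walk that begins the move at $x$ waits for slot $x$, runs a trial of level $i$ there, and adds its value to $x$. It ignores the other slots. This construction is repeated up to level $J$.

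Step 3: voting. A \emph{vote} consists of $m$ consecutive trials of level $J$. It is \emph{positive} if the sum of their values is at least $m/4$ in absolute value.

Step 4: alarm. A \emph{window} consists of $r$ consecutive votes. An alarm is raised at its end if all of them are positive.

\begin{lemma}\label{lem:trial}
A trial of level $J$ uses at most $2a+1+5Jb$ states and at most $8a^2(20b^3)^J$ positions. Suppose that the signs are IID with mean $\theta\in(-1,1)$. If $\theta=0$, a vote is positive with probability at most $2e^{-m/32}$. If $ab^J|\theta|\ge1$, it is positive with probability at least $1-e^{-m/32}$.
\end{lemma}

\subsection{Theory: the detection boundary with limited memory}

We begin with a single window. The next lemma is the source of all our lower bounds on memory.

\begin{lemma}\label{lem:cut}
Let a deterministic $W$-state test of $P_0$ against $P_1$ read $T$ independent two-valued observations. Suppose that the likelihood ratio of the $t$th observation equals $e^{y_t}$ at one value and $e^{-y_t}$ at the other, where $0\le y_t<\infty$. Let the type I and type II error probabilities be at most $\alpha$ and $\beta$. Then, for every $x_0>0$ with $\gamma=\beta+\alpha e^{x_0}<1$,
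\[
x_0\log\frac{(1-\gamma)x_0}{\gamma}\le\max\Big\{1,\;16W\sum_{t=1}^Ty_t^3\Big\}.
\]
\end{lemma}

The proof regards the Bayes risk as a concave function of the prior odds. Each pair of a time $t-1$ and a state lowers this function on an interval of log-length at most $2y_t$. A narrow cut that removes much area must use up much of a certain energy, and concavity limits the total energy available. The cubes come from a Poincar\'e inequality on these intervals.

\begin{theorem}\label{thm:test}
Assume (A). Let $0<\delta\le1$ and $0<\alpha\le\beta\le1/3$, and put
\[
\lambda_0=\log\frac1\alpha,\qquad\kappa_0=\log\frac{\lambda_0}{\beta},\qquad
T_0=\frac{\lambda_0}{\delta^2}+\frac{\lambda_0\kappa_0}{\delta^3W}.
\]
Consider tests of $\nu=0$ based on $X_t=\nu+\ve_t$, $t=1,\dots,T$.
\begin{enumerate}
\item[(a)] If a $W$-state test has type I error at most $\alpha$, and type II error at most $\beta$ at $\nu=\delta$, then $T\ge cT_0$.
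\item[(b)] Let $J\ge1$ be an integer. If $W\ge CJ\kappa_0\delta^{-1/J}$ and $T\ge C\,160^JT_0$, then a deterministic $W$-state test based on signs has type I error at most $\alpha$, and type II error at most $\beta$ for all $|\nu|\ge\delta$.
\end{enumerate}
\end{theorem}

A detector need not work window by window, and it may carry information from one part of the sequence to another. Our main theorem shows that this does not help.

\begin{theorem}\label{thm:main}
Assume (A), $0<\delta\le1$, $n\ge100L$ and $1\le K\le n/L$. Define $S_W$ by \eqref{strength}.
\begin{enumerate}
\item[(a)] If a reliable $W$-state detector exists, then $S_W\ge c\lambda$. The same bound, with $K=1$, holds if a $W$-state test that decides after position $n$ distinguishes $\bmu=\bzero$ from every single segment of length $L$ and height $\delta$, with both errors at most $0.05$.
\item[(b)] Let $J\ge1$ be an integer. If $W\ge CJ\kappa\delta^{-1/J}$ and $S_W\ge C\,160^J\lambda$, then there is a reliable, deterministic $W$-state detector based on signs.
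\end{enumerate}
\end{theorem}

Taking $J=\lceil1/\eta\rceil$, we see that the two parts agree up to a constant whenever $W\ge C_\eta\kappa\delta^{-\eta}$. As $\delta\to0$ we may also take $J=\lceil\log(1/\delta)/\log\log(1/\delta)\rceil$. The two parts then agree up to a factor $\delta^{-o(1)}$ for all $W\ge C\kappa\log^2(1/\delta)$.

Let $W^*$ be the smallest number of states of a reliable detector.

\begin{corollary}\label{cor:bits}
Under the assumptions of Theorem \ref{thm:main}, there is a constant $S_0$, depending only on $f$, with the following property. If $\delta^2L=S\lambda$ with $S\ge S_0$, then
\begin{equation}\label{bits}
\log_2W^*=\tfrac12\log_2(L/\lambda)+\log_2\log(K\lambda)+O(1),
\end{equation}
where the bound on the last term depends only on $f$ and $S$.
\end{corollary}

For Gaussian noise and $S<2$, detection is asymptotically impossible with any amount of memory \citep{chan}. Formula \eqref{bits} holds for every fixed $S$ above this boundary.

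\begin{theorem}\label{thm:gauss}
Let the noise be $N(0,1)$ and fix $S>2$. Suppose that $\delta\le1$, $\delta^2L=S\lambda$, $\lambda\to\infty$ and $\log K=o(\lambda)$. Then a randomized detector with $O(\kappa\sqrt{L/\lambda})$ states succeeds with probability tending to one, uniformly over the signals in the definition of reliability. Moreover, \eqref{bits} holds.
\end{theorem}

\subsection{Implementation with unknown lengths and heights}

The parameters in Section 2.2 depend on $\delta$, $L$ and $K$. Running a separate detector for each scale would multiply their numbers of states. Most of this cost is avoided by letting all scales read one shared counter. In the next theorem each alarm comes with a reported segment that ends at the current position.

\begin{theorem}\label{thm:adapt}
Assume (A). Let $0<\eta<1$, $n\ge100$, $2\le L_{\max}\le n$ and $W\ge1$. There is a deterministic detector based on signs, with at most $WL_{\max}^{\eta}(\log n)^{C_\eta}$ states, such that for every $\bmu$ in model \eqref{model} the following hold with probability at least $1-1/n$.
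\begin{enumerate}
\item[(i)] Every reported segment meets a signal segment.
\item[(ii)] Put $\delta_k=\min\{|\nu_k|,1\}$. Every $I_k$ with $|I_k|\le L_{\max}$ and
\begin{equation}\label{adapt}
\delta_k^2|I_k|\min\{1,\delta_kW\}\ge C_\eta\log n
\end{equation}
contains a reported segment.
\end{enumerate}
\end{theorem}

This detector does not depend on $f$ or on the number of segments. Suppose that the lengths are at most a fixed power of $n$ below one. Theorem \ref{thm:main}(a) then shows that \eqref{adapt}, with a smaller constant, is necessary for a $W$-state detector that is told the length and height of a single segment.

\section{Examples}

The examples below are consequences of the theory. We report no simulations.

\begin{example}[Type A and type B]
Let $K=1$, $L\le\sqrt n$ and $\delta^2L=S_0\lambda$. A segment with $\delta=1$ can be found with $O(\log\log n)$ states. A segment of the same strength with $L=\lfloor\sqrt n\rfloor$ needs a number of states of order $n^{1/4}(\log n)^{-1/2}\log\log n$. More generally, let $L=\lfloor n^u\rfloor$ and $W=\lfloor L^w\rfloor$, with $0<u<1$ and $w>0$ fixed. By Theorem \ref{thm:main}, the smallest height that can be detected reliably is of order
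\[
\max\Big\{\Big(\frac{\log n}{L}\Big)^{1/2},\ \Big(\frac{\log n\,\log\log n}{LW}\Big)^{1/3}\Big\}.
\]
\end{example}

\begin{example}[Many segments]
Let $L\le\sqrt n$, and let $W$ be in the range where the two parts of Theorem \ref{thm:main} agree up to a constant. Table \ref{tab} gives the order of the length required. With ample memory the number of segments affects only the constant. With limited memory it changes the order.
\end{example}

\begin{table}[ht]
\caption{Order of the segment length required for reliable detection.}\label{tab}
\centering
\begin{tabular}{l|cc}
\hline
 & $W\ge\kappa/\delta$ & $W\le\kappa/\delta$\\
\hline
$K=1$ & $\delta^{-2}\log n$ & $\delta^{-3}W^{-1}\log n\,\log\log n$\\
$K=\lfloor n^{1/4}\rfloor$ & $\delta^{-2}\log n$ & $\delta^{-3}W^{-1}(\log n)^2$\\
\hline
\end{tabular}
\end{table}

\begin{example}[The coin problem]
The proof of Theorem \ref{thm:test} also applies to $\pm1$ observations with mean $-\delta$ under the null hypothesis and $\delta$ under the alternative, where $\delta\le1/2$. In part (a) we have $y_t=\log\{(1+\delta)/(1-\delta)\}\le3\delta$. In part (b) we drop the absolute value in Step 3. For constant errors and $W\ge C_\eta\delta^{-\eta}$, the number of tosses needed is therefore of order $\delta^{-2}+\delta^{-3}/W$. This describes the transition of \cite{bgz} up to constant factors in that range.
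\end{example}

\section{Discussion}

We studied segment detection by one-pass algorithms with finite memory. The usual strength $\delta^2L$ is the right measure as long as $\delta\ge\kappa/W$. Below that height, and in the range of Theorem \ref{thm:main}(b), it must be replaced by $\delta^3LW/\kappa$. This gives a precise form to the observation of \cite{hao} on the two types of segments. No choice of threshold or clustering rule removes the disadvantage of type B. On the other hand, Theorem \ref{thm:adapt} shows that a detector with enough memory for type B needs few extra bits to handle type A as well.

The model supplies the position free of charge. This is natural when the measurements carry coordinates, or when many sequences are read in parallel with one index and a few bits per sequence. The lower bounds remain valid if the position has to be stored, but the upper bounds would then have to include it. We have not optimized the constants, and the algorithms serve to establish the boundary rather than to replace existing software.

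Several cases are left open. We have not determined the boundary up to constants when $W/\kappa$ is smaller than every power of $1/\delta$. The results of \cite{brody} and \cite{steinberger} suggest quite different behavior for bounded $W$. We also do not know whether the factor $L_{\max}^\eta$ in Theorem \ref{thm:adapt} is needed. Our lower bounds do not treat heights above 1, dependent noise or several passes over the data.

\section{Appendix}

We use the maximal form of the inequality of \cite{hoeffding}. If $\xi_1,\dots,\xi_\tau$ are independent and $Ee^{t\xi_j}\le e^{vt^2/2}$ for all real $t$, then
\begin{equation}\label{hoeff}
P\Big(\max_{j\le\tau}(\xi_1+\dots+\xi_j)\ge h\Big)\le\exp\{-h^2/(2v\tau)\},\qquad h>0.
\end{equation}
A centered variable whose range has length $w$ satisfies the hypothesis with $v=w^2/4$. Also, on a segment of height $\nu$, the mean $\theta$ of the sign of $X_j$ satisfies
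\begin{equation}\label{sign}
|\theta|\ge c_0\min\{|\nu|,1\},\qquad c_0=2\min_{[0,1]}f\in(0,1].
\end{equation}

\noindent\textbf{Proof of Lemma \ref{lem:trial}.}\\
A trial of level 0 has $2a+1$ states. While a trial of level $i+1$ waits, it stores the location of its walk and one bit that records whether the current move has been made. This takes $2(2b+1)\le5b$ states. While it runs a trial of level $i$, it stores only the state of that trial. The location equals the label of the current slot, which is a function of the position. So each level adds at most $5b$ states. It multiplies the length by $10b^2(2b-1)\le20b^3$.

Let $z=\log\{(1+\theta)/(1-\theta)\}$, and let $Y_i$ be the value of a trial of level $i$. We claim that
\begin{equation}\label{odds}
P(Y_i=0)\le1/8,\qquad P(Y_i=1)=\exp(ab^iz)\,P(Y_i=-1).
\end{equation}
A simple random walk with log-odds $z$ that starts at 0 reaches $\pm a$ in mean time $a\tanh(az/2)/\tanh(z/2)\le a^2$, with equality when $z=0$. Markov's inequality gives the first statement for $i=0$. A path stopped at $a$ has $a$ more upward than downward steps, so it is $e^{az}$ times as likely as its mirror image. This gives the second statement.

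At level $i+1$, the slot used for a move is determined by earlier observations. The increments are therefore IID copies of $Y_i$. Each is nonzero with probability at least $7/8$, so the mean number of moves to absorption is at most $8b^2/7$. Hence $P(Y_{i+1}=0)\le8/70<1/8$. The mirror argument multiplies the log-odds by $b$, and \eqref{odds} follows by induction.

If $\theta=0$, then $EY_J=0$. If $ab^J|\theta|\ge1$, then $ab^J|z|\ge2$, and $|EY_J|\ge\frac78\tanh1>\frac12$. Both bounds on a vote now follow from \eqref{hoeff} with $v=1$, $\tau=m$ and $h=m/4$. $\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:cut}.}\\
\emph{Step 1: each state makes a narrow cut.}
A node $v$ is a pair of a time $t\in\{0,\dots,T\}$ and a state. Let $\alpha_v$ be the $P_0$-probability of deciding 1 when the test is started from $v$, and let $\beta_v$ be the $P_1$-probability of deciding 0. Define
\[
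g_v(s)=\alpha_v+s\beta_v,\qquad s>0.
\]
At time $T$, $g_v(s)$ is either $1$ or $s$. For a node $v$ at time $t-1$, let $v'$ be its random successor, and let $\Lambda$ be the likelihood ratio of observation $t$. Then $g_v(s)=E_0\,g_{v'}(s\Lambda)$.

List the $N=TW$ nodes with times below $T$ in order of decreasing time, and write $g_1,\dots,g_N$ for their functions. Put
\[
R_0(s)=\min\{1,s\},\qquad R_i=\min\{R_{i-1},g_i\}.
\]
These functions are concave and piecewise linear. Let node $i$ be at time $t-1$. The functions of its successors are at least $R_{i-1}$, so $g_i(s)\ge E_0R_{i-1}(s\Lambda)$. Since $g_i$ is affine and $E_0\Lambda=1$, we also have $g_i(s)=E_0g_i(s\Lambda)$. Thus
\[
E_0(R_{i-1}-g_i)(s\Lambda)\le0\qquad\text{for all }s>0 .
\]
The set $\Delta_i=\{x\in\mathbb R:R_{i-1}(e^x)>g_i(e^x)\}$ is a possibly empty open interval, because $R_{i-1}-g_i$ is concave. By the last display, it cannot contain both $x-y_t$ and $x+y_t$ for any $x$. Its length $w_i$ is therefore at most $2y_t$, and
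\begin{equation}\label{widths}
\sum_{i=1}^Nw_i^3\le8W\sum_{t=1}^Ty_t^3 .
\end{equation}
The starting node is in the list, so $R_N(s)\le\alpha+\beta s$.

\emph{Step 2: a smooth reference function.}
Every $\Delta_i$ is bounded, so $R_N=R_0$ near $0$ and near $\infty$. Hence
\[
R_N(s)=\int\min\{s,\sigma\}\,\pi(d\sigma),
\]
where $\pi=-R_N''$ is a probability measure on $(0,\infty)$ with finite support and mean 1. Define
\[
H(s)=\int\frac{s\sigma}{s+\sigma}\,\pi(d\sigma),\qquad U_i=R_i-H .
\]
Direct calculation gives
\begin{equation}\label{ref}
U_N(s)=\int\frac{\min\{s,\sigma\}^2}{s+\sigma}\,\pi(d\sigma),\qquad
0\le-s^2H''(s)=\int\frac{2s^2\sigma^2}{(s+\sigma)^3}\,\pi(d\sigma)\le2U_N(s).
\end{equation}
In particular $U_i\ge U_N>0$. Let
\[
u_i(x)=\log U_i(e^x),\qquad d_i=u_{i-1}-u_i,\qquad G=u_0-u_N,\qquad\Phi=\int_{\mathbb R}G .
\]
Each $d_i$ is nonnegative, continuous and piecewise smooth, and vanishes outside $\Delta_i$. Also $G=\sum_id_i$. Wherever $U_i$ is smooth, we have, with $s=e^x$,
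\begin{equation}\label{second}
u_i''(x)=\frac{s^2U_i''(s)}{U_i(s)}+u_i'(x)\{1-u_i'(x)\}.
\end{equation}

\emph{Step 3: an upper bound on $\Phi$.}
For $x\in\Delta_i$ we have $U_i=g_i-H$. By \eqref{ref} and \eqref{second}, $u_i''\le2+\frac14$ there. Integration by parts on $\Delta_i$ gives
\[
\int\{(u_{i-1}')^2-(u_i')^2\}=\int(d_i')^2-2\int_{\Delta_i}d_iu_i''\ge\int(d_i')^2-\frac92\int d_i .
\]
We sum over $i$ and use $u_N'=u_0'-G'$ to obtain
\begin{equation}\label{energy}
\sum_i\int(d_i')^2\le\frac92\Phi+2\int u_0'G'-\|G'\|_2^2 .
\end{equation}

For $s<1$, $U_0(s)=\int s^2(s+\sigma)^{-1}\pi(d\sigma)$, so $u_0'\in[1,2]$ on $x<0$. For $s>1$, $U_0(s)=\int\sigma^2(s+\sigma)^{-1}\pi(d\sigma)$, so $u_0'\in[-1,0]$ on $x>0$. Away from $s=1$ we have $U_0''\ge0$, and \eqref{second} gives $u_0''\ge-2$. Integrating by parts on each half-line, we find
\[
\int u_0'G'\le3G(0)+2\Phi .
\]
Moreover $G(0)\le\int_0^1G+\int_0^1|G'|\le\Phi+\|G'\|_2$. Since $6\|G'\|_2-\|G'\|_2^2\le9$, inequality \eqref{energy} yields
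\[
\sum_i\int(d_i')^2\le15\Phi+9 .
\]

If $x_i$ is the midpoint of $\Delta_i$, then
\[
\int d_i=-\int_{\Delta_i}(x-x_i)\,d_i'(x)\,dx\le(w_i^3/12)^{1/2}\|d_i'\|_2 .
\]
Summing over $i$ and applying the Cauchy--Schwarz inequality, we get $\Phi^2\le\frac1{12}(15\Phi+9)\sum_iw_i^3$. When $\Phi\ge1$, this implies $\Phi\le2\sum_iw_i^3$. By \eqref{widths},
\begin{equation}\label{upperPhi}
\Phi\le\max\Big\{1,\;16W\sum_ty_t^3\Big\}.
\end{equation}

\emph{Step 4: a lower bound on $\Phi$.}
Let $s_0=e^{-x_0}$. For $s_0\le s\le1$ we have $H(s)\le R_N(s)\le\gamma s$, and so $U_0(s)\ge(1-\gamma)s$. Next,
\[
\int_{s_0}^\infty\frac{\min\{s,\sigma\}^2}{(s+\sigma)s^2}\,ds\le\min\{1,\sigma/s_0\}.
\]
Indeed, the integral over $(0,\infty)$ equals $\log2+(1-\log2)=1$. For $\sigma<s_0$, the displayed integral is at most $\sigma^2/(2s_0^2)$. It follows from \eqref{ref} that
\[
\int_{-x_0}^0e^{-x}U_N(e^x)\,dx\le R_N(s_0)/s_0\le\gamma .
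\]
Since $G\ge0$, Jensen's inequality gives
\[
\Phi\ge\int_{-x_0}^0\log\frac{1-\gamma}{e^{-x}U_N(e^x)}\,dx\ge x_0\log\frac{(1-\gamma)x_0}{\gamma}.
\]
Together with \eqref{upperPhi}, this proves the lemma. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:test}.}\\
(a) We reduce to two-valued observations by conditioning on an ancillary statistic, as in \cite{birnbaum}. The reflection $x\mapsto\delta-x$ exchanges the densities $f$ and $f(\cdot-\delta)$. Hence $A_t=|X_t-\delta/2|$ has the same law under both hypotheses. Given $A_t$, the observation takes the values $\delta/2\pm A_t$, and its likelihood ratios are $e^{y_t}$ and $e^{-y_t}$. Here $y_t=|\log\{f(X_t-\delta)/f(X_t)\}|$ is a function of $A_t$, and $Ey_t^3\le B\delta^3$ by (A).

The Kullback--Leibler divergence of one observation is $E\{y_t\tanh(y_t/2)\}\le B^{2/3}\delta^2/2$. The data processing inequality gives
\[
TB^{2/3}\delta^2/2\ge\tfrac23\lambda_0-\log2\ge\lambda_0/30,
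\]
where we used $\lambda_0\ge\log3$. This accounts for the first term of $T_0$.

For the second term, run the test 121 times in succession on fresh data and seeds, and take the majority decision. This is a test with $122W$ states and $121T$ observations. For $p\le1/3$ we have $4p(1-p)\le p^{1/10}$. So a majority of 121 decisions, each wrong with probability at most $p$, is wrong with probability at most $\{4p(1-p)\}^{121/2}\le p^6$. The new test thus has errors at most $\alpha^6$ and $\beta^6$.

Condition on the seeds and on all the $A_t$. By three applications of Markov's inequality, there is a realization for which the conditional errors are at most $4\alpha^6\le\alpha^4$ and $4\beta^6\le\beta^4$, and for which $\sum_ty_t^3\le484TB\delta^3$. Apply Lemma \ref{lem:cut} to this realization with $x_0=2\lambda_0$. Then $\gamma=\beta^4+\alpha^2\le\beta\le1/3$, so
\[
x_0\log\frac{(1-\gamma)x_0}{\gamma}\ge2\lambda_0\kappa_0>1 .
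\]
Therefore $2\lambda_0\kappa_0\le16\cdot122W\cdot484TB\delta^3$, which accounts for the second term.

(b) Note that $1\le\kappa_0\le2\lambda_0$. Use one window of the algorithm with
\[
m=\lceil128\kappa_0\rceil,\qquad r=\lceil\lambda_0/\kappa_0\rceil,
\]
and reject if it raises an alarm. Then $r\le2\lambda_0$ and $rm\le387\lambda_0$. The test stores the state of the current trial and the running total of the current vote. One more absorbing state records that some vote was not positive. Hence $W$ states suffice if a trial uses at most $V=W/(387\kappa_0)$ states.

Put $A=1/(c_0\delta)\ge1$. For $C$ large, the hypothesis on $W$ gives $V\ge20JA^{1/J}$. If $\lceil A\rceil\le V/6$, use trials of level 0 with $a=\lceil A\rceil$. They have at most $V$ states and length at most $32A^2$. Otherwise use trials of level $J$ with
\[
a=\lfloor V/6\rfloor,\qquad b=\lceil(A/a)^{1/J}\rceil .
\]
Then $V/12\le a<A$ and $2\le b\le2(A/a)^{1/J}$. By Lemma \ref{lem:trial}, such a trial has at most $3a+10JA^{1/J}\le V$ states and length at most $96\cdot160^JA^3/V$. In both cases the window has length at most $C\,160^JT_0$.

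In both cases \eqref{sign} shows that the last hypothesis of Lemma \ref{lem:trial} holds when $|\nu|\ge\delta$. The type II error is therefore at most $re^{-4\kappa_0}\le2\lambda_0(\beta/\lambda_0)^4\le\beta$. The votes are independent, so the type I error is at most $(2e^{-4\kappa_0})^r\le e^{-3\kappa_0r}\le\alpha$. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}\\
(a) \emph{Tests that decide at the end.} Take $N=\lfloor n/L\rfloor\ge100$ consecutive blocks of length $L$. Let $P_i$ be the law with height $\delta$ on block $i$, let $P_0$ be the null law, and let $D$ be the decision. By averaging, we can fix the seed so that
\[
P_0(D=1)+\frac1N\sum_{i=1}^NP_i(D=0)\le0.1 .
\]
Let $Z_i$ be the probability of deciding 1 when the test continues from $M_{iL}$ on pure noise. Define the event $\mathcal B_i=\{Z_{i-1}<1/3,\ Z_i>2/3\}$.

Under $P_0$, $(Z_i)$ is a martingale with values in $[0,1]$. Hence
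\[
\sum_iP_0(\mathcal B_i)\le9\sum_iE_0(Z_i-Z_{i-1})^2\le9/4 .
\]
Under $P_i$, the state $M_{(i-1)L}$ has its null law, and $E_iZ_i=P_i(D=1)$. Thus $P_i(\mathcal B_i^c)\le3P_0(D=1)+3P_i(D=0)$, and the average of these probabilities is at most $0.3$.

Given $i$ and $M_{(i-1)L}$, the indicator of $\mathcal B_i$ is a $W$-state test on $L$ observations. Draw $i$ uniformly and draw the state from its null law. The two errors of the resulting test have means at most $9/(4N)$ and $0.3$. By Markov's inequality, they exceed $25/N$ and $1/3$ with probabilities at most $0.09$ and $0.9$. So some choice has errors at most $\alpha=25/N$ and $\beta=1/3$. For these values $\lambda_0\ge\lambda/4$ and $3\kappa_0\ge\log(4\lambda)$. Theorem \ref{thm:test}(a) gives $S_W\ge c\lambda$ for every $K\le4$.

\emph{Detectors.} A reliable detector yields a test of the above kind with $W+1$ states, which rejects if any alarm is raised. As $W+1\le2W$, this settles $K\le4$.

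Let $K\ge5$, and take $N=\lfloor n/(2L)\rfloor$ consecutive periods of length $2L$. Independently in each period, place a segment of height $\delta$ on the first half with probability $p=K/(8N)\le1/2$. There are at most $K$ segments with probability at least $7/8$. Call a period correct if it contains an alarm exactly when it contains a segment. Success implies that all periods are correct. We can therefore fix the seed so that all periods are correct with probability at least $0.95\cdot\frac78>e^{-1/5}$.

For period $i$ and entering state $x$, let $\alpha_{i,x}$ be the probability of an alarm when the period has no segment. Let $\beta_{i,x}$ be the probability of no alarm when it has one. Put
\[
\rho=\min_{i,x}\{(1-p)\alpha_{i,x}+p\beta_{i,x}\}.
\]
Given the past, each period is incorrect with probability at least $\rho$. So $(1-\rho)^N\ge e^{-1/5}$, and $\rho\le1/(5N)$. The minimizing pair has errors at most $\alpha=2/(5N)$ and $\beta=8/(5K)$, and $\alpha\le\beta\le1/3$.

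This pair defines a test on $L$ observations with $W+1$ states. The extra state records an alarm, and the second half of the period is simulated from the seed of the test. Here $\lambda_0\ge\lambda$ and $\kappa_0\ge\kappa/2$. Theorem \ref{thm:test}(a) again gives $S_W\ge c\lambda$.

(b) Let $T=\lfloor L/2\rfloor$, $\alpha=(L/n)^2$ and $\beta=1/(50K)$. Then $\alpha\le\beta$, $\lambda_0=2\lambda$ and $\kappa_0\le5\kappa$. For $C$ large, the hypotheses of Theorem \ref{thm:test}(b) hold and $T\ge L/3$. Run that test on consecutive blocks of length $T$, and raise an alarm at the end of each block on which it rejects.

Each signal segment contains a whole block. So the probability that some segment receives no alarm is at most $K\beta=0.02$. An alarm from a block that meets $I_k$ lies in $[\ell_k,r_k+L]$. The probability of an alarm from a block of pure noise is at most $(3n/L)\alpha\le0.03$. $\square$

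\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:bits}.}\\
Theorem \ref{thm:main}(a) gives $W^*\ge c\kappa/(S\delta)$ for every $S>0$. Part (b) with $J=1$ gives $W^*\le C\kappa/\delta$ once $S$ is large enough. Now substitute $\delta=(S\lambda/L)^{1/2}$. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:gauss}.}\\
The lower bound on $W^*$ was just proved, so it remains to construct the detector. Fix $\eta\le1/2$ with $1/\eta$ an integer, so small that $(1-\eta)^4S>2v$, where $v=1+\eta^2$. Round each $X_j$ at random to one of the two neighboring points of $\eta\mathbb Z$, independently and without bias. The rounded value minus $\mu_j$ satisfies the hypothesis of \eqref{hoeff} with this $v$.

Cut the sequence into blocks of length $\tau=\lceil12\kappa/(\eta\delta)^2\rceil$. Since $\kappa\to\infty$ and $\kappa=o(\lambda)$, we have $\delta^2\tau\to\infty$ and $\tau=o(L)$. Call a block positive if a partial sum of its rounded values reaches $(1-\eta)\delta\tau$ in absolute value. This can be checked with $O(\delta\tau)=O(\kappa/\delta)$ states. By \eqref{hoeff}, a block inside a signal segment fails to be positive with probability at most $\exp\{-\eta^2\delta^2\tau/(2v)\}\le e^{-3\kappa}$. For large $\lambda$, a block of pure noise is positive with probability at most
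\[
2\exp\{-(1-\eta)^2\delta^2\tau/(2v)\}\le\exp\{-(1-\eta)^3\delta^2\tau/(2v)\}.
\]

Group the blocks into stretches of $\lfloor\eta L/\tau\rfloor$ blocks. Raise an alarm at the end of a stretch if all blocks in the last $1/\eta-1$ stretches were positive. This needs one flag and a counter of range $1/\eta$, so the total number of states is still $O(\kappa/\delta)$.

A run of $1/\eta-1$ stretches has length $(1-\eta-o(1))L\le L$, and every signal segment contains such a run. The probability that some segment is missed is at most $K(L/\tau)e^{-3\kappa}\le SK\lambda\,e^{-3\kappa}\to0$. An alarm outside the permitted intervals must come from a run of pure noise. There are $O(e^\lambda)$ runs, and a run of pure noise raises an alarm with probability at most $\exp[-\{(1-\eta)^4-o(1)\}S\lambda/(2v)]$. The product tends to zero by the choice of $\eta$. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:adapt}.}\\
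Put
\[
q=\lceil10/\eta\rceil,\quad\rho=2^q,\quad b=\lceil L_{\max}^{1/q^2}\rceil,\quad\Gamma=b^q,\quad m=\lceil128\log n\rceil .
\]
Let $a$ be the least power of two with $a\ge W\Gamma^3m^3$. Cut the positions into frames of length $8a^2$, and let $Q$ be the sum of the signs since the start of the current frame. The detector stores $Q$ modulo $8a$ and runs two families of units, all of which read this counter.

\emph{Short units.} There is one unit for each power $h$ of $\rho$ with $m\le h\le\min\{a,L_{\max}\}$. Let $\tau_h=\lfloor16h^2/m\rfloor$, so that $8h^2/m\le\tau_h\le8a^2$. The unit tiles each frame from the left by blocks of length $\tau_h$ and ignores any remainder. At the start of a block it stores $\lfloor Q/h\rfloor$ modulo 8, which is available because $h$ divides $a$. It reports the block if this residue differs from the stored one by $\pm2$ at some time in the block. This takes 9 states.

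A report requires a partial sum of the signs in the block to exceed $h$ in absolute value. A report is certain if their total is at least $2h$ in absolute value, because $\lfloor Q/h\rfloor$ moves by at most one at each step. We have $h^2/(2\tau_h)\ge m/32\ge4\log n$. By \eqref{hoeff}, a block of pure noise is reported with probability at most $2n^{-4}$. If the signs in the block have mean $\theta$ with $|\theta|\ge m/h$, then $|\theta|\tau_h\ge3h$, and the block is missed with probability at most $n^{-4}$.

\emph{Long units.} There is one unit for each $i=0,\dots,q$. Starting from position 1, it takes consecutive votes made of trials of level $iq$ with parameters $a$ and $b$. It reports the positions of each positive vote. A trial of level 0 occupies exactly one frame and reads $Q$, so it needs only 3 states of its own. The unit therefore has at most $(2m+1)(3+5q^2b)$ states. By Lemma \ref{lem:trial}, a vote has length at most $C_\eta ma^2\Gamma^{3i}$. A vote on pure noise is reported with probability at most $2n^{-4}$. A vote on signs of mean $\theta$ with $a\Gamma^i|\theta|\ge1$ is missed with probability at most $n^{-4}$.

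\emph{Memory.} The shared counter has at most $C_\eta Wm^3L_{\max}^{3/q}$ states. There are at most $\log_\rho L_{\max}$ short units, which together have at most $L_{\max}^{4/q}$ states. The long units together have at most $C_\eta m^{q+1}L_{\max}^{2/q}$ states. The product is at most $WL_{\max}^\eta(\log n)^{C_\eta}$.

\emph{Errors.} Within each family, the length of a block or vote at least doubles from one unit to the next. So there are at most $4n$ blocks and votes in total. With probability at least $1-8n^{-3}\ge1-1/n$, none of the errors described above occurs. On this event (i) holds.

For (ii), let $I_k$ satisfy \eqref{adapt} and $|I_k|\le L_{\max}$. Let $\theta$ be the absolute value of the mean sign on $I_k$, so that $\theta\ge c_0\delta_k$ by \eqref{sign}.

Suppose first that $\theta\ge\rho m/a$. Let $h$ be the least power of $\rho$ with $h\ge m/\theta$. Then $m\le h<\rho m/\theta\le a$ and $h\le\tau_h\le16\rho^2m/\theta^2$. If the constant in \eqref{adapt} is large enough, then $3\tau_h\le|I_k|\le L_{\max}$. So the short unit $h$ exists. Its blocks start less than $2\tau_h$ apart, so $I_k$ contains one of them, and that block is reported.

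Suppose next that $\theta<\rho m/a$. Condition \eqref{adapt} implies $1/\theta\le L_{\max}\le\Gamma^q$, so there is a least $i\in\{0,\dots,q\}$ with $a\Gamma^i\theta\ge1$. If $i\ge1$, then $a\Gamma^i<\Gamma/\theta$. If $i=0$, then $a\Gamma^i<\rho m/\theta$. In either case
\[
a^2\Gamma^{3i}=\frac{(a\Gamma^i)^3}{a}\le\frac{(\rho m\Gamma)^3}{a\theta^3}\le\frac{\rho^3}{W\theta^3}.
\]
If the constant in \eqref{adapt} is large enough, a vote of unit $i$ therefore has length at most $|I_k|/2$. So $I_k$ contains one of these votes, and that vote is reported. $\square$

\end{document}
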